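# Screening: The Energy Cost of Simple Fields in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Backcasting estimates a piecewise smooth field from $n$ noisy wireless sensors with a mean squared error of about $n^{-1/2}$ and an energy of about $n^{3/4}$. It spends this much even when the field is constant. This paper asks how little a network can spend on a simple field if it must keep the same accuracy on complicated ones. We consider a square lattice with Gaussian noise and reliable synchronous links, and piecewise $C^2$ fields without tiny islands or cusps. Up to logarithmic factors, the least possible energy is $n^{5/9}$ on constant fields, $n^{23/40}$ on planar fields, and $n^{7/12}$ on quadratic fields, with a separate protocol for each case. On fields of Hölder smoothness $s>2$ it is the larger of $n^{7/12}$ and $n^{1/2+1/(2s)}$, and one protocol attains this without knowing $s$. The upper bounds come from a method called "screening," in which scattered groups of sensors run local tests and report only failures. The lower bounds hold for arbitrary interactive protocols, even if sensing is free, messages are arbitrarily long, and silence carries information.

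## 1 Simple Fields

A monitoring network may spend most of its life observing an environment in which little is happening. Its lifetime is then determined by the energy it uses on simple fields. The network cannot assume that the field is simple, however, because it was deployed to observe the exceptions.

Willett, Martin, and Nowak [1] noted that hierarchical field estimation uses energy of order $n$ on simple and complex fields alike. Their backcasting method lowers this to $n^{3/4}$ by forming a preview from a subset of the sensors and refining it near boundaries. But the preview alone costs $n^{3/4}$, so a constant field is still as expensive as a complicated one. How much of this cost is necessary?

Estimating a constant is cheap. The difficulty is to confirm that no disturbance has been overlooked. If the level of the field were known in advance, small groups of sensors could compare their measurements with it and stay silent when they agree. If the level is unknown, the network has two obvious options. It can deliver an estimate of the level to every group, which requires long multihop paths. Or it can stretch each group until the group can detect a slope by itself. We show that a combination of these options is optimal among all protocols, up to logarithmic factors. The same is true for planar fields, with curvature in place of slope. For quadratic fields, no local test improves on delivering the estimate.

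## 2 Wireless Sensing with Guaranteed Accuracy

Let $N=\sqrt n$ be a power of two. The set $V$ of sensors consists of the cell centers of an $N\times N$ grid on the unit square. Sensor $v$ can obtain one measurement
$$x_v=f(v)+\sigma z_v,$$
where $\sigma>0$ is known and the $z_v$ are independent standard Gaussians. A fusion center, which has no measurement of its own, is attached to a corner sensor.

A *protocol* runs for finitely many synchronous rounds over reliable links. In each round a node may send messages to its lattice neighbors. These may depend on its position, its measurement, the round, a shared random seed, and the messages it received earlier. At the end the fusion center outputs an estimate $\widehat f$. A sensor can be activated by its clock or by a wake-up message, and waiting costs nothing. We charge one unit of energy per activation and, as in [1], one unit per bit per hop. Real numbers are sent with $O(\log n)$ bits. The rounding errors are polynomially small and are absorbed by the slack in our thresholds.

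Fix $0<\rho\le1/2$. The class $\mathcal F$ consists of the fields $f:[0,1]^2\to[-2,2]$ having a closed, possibly empty, boundary set $\Gamma$ with two properties.

**(F1)** For each $r\le1$, $\Gamma$ can be covered by at most $1/(\rho r)$ disks of radius $r$. Off $\Gamma$, the field is $C^2$ and its partial derivatives of order at most two are bounded by $2$.

**(F2)** Every point $u$ is the vertex of a closed circular sector $S_u\subset[0,1]^2$, of radius $\rho$ and angle $\rho$, on which $f$ is continuous and which meets $\Gamma$ at most at $u$.

Condition (F1) is the box-counting model of [1]. Condition (F2) excludes tiny islands and cusps. Appendix F shows that without it even constant fields cost $n^{3/4}$.

Write $\|g\|_n^2=n^{-1}\sum_{v\in V}g(v)^2$. We call a protocol *accurate* if its mean squared error (MSE) satisfies
$$\sup_{f\in\mathcal F}\mathbb E_f\|\widehat f-f\|_n^2\le D,\qquad D=A\,n^{-1/2}\log n, \tag{1}$$
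where $A$ is a sufficiently large constant. This is the error rate in the theorem of [1].

The simple fields are subsets of $\mathcal B$, the set of $C^2$ fields whose partial derivatives of order at most two are bounded by $1$. Let $\mathcal P_d$ be the set of polynomials of total degree at most $d$ in $\mathcal B$. For $s>2$, let $\mathcal H_s$ be the Hölder ball: derivatives of order at most $\lceil s\rceil-1$ are bounded by $1$, and those of the highest order are Hölder with exponent $s+1-\lceil s\rceil$ and constant $1$. Thus $\mathcal P_2\subset\mathcal H_s\subset\mathcal B\subset\mathcal F$. For a class $\mathcal G$ of simple fields, we study
$$\mathcal E(\mathcal G)=\inf_{\text{accurate protocols}}\ \sup_{f\in\mathcal G}\ \mathbb E_f[\text{energy}]. \tag{2}$$

Throughout, $n$ is large and the constants $C,c>0$ depend only on $\sigma,\rho,A$ and, where relevant, $s$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log n$.

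## 3 Hierarchical Estimation and Suppression

Our method needs a fallback for fields that turn out not to be simple. The estimator of [1, 2] fits the data by least squares on a recursive dyadic partition $P$, with a penalty proportional to $\sigma^2|P|\log n$. For a sufficiently large penalty constant it satisfies
$$\mathbb E\|\widehat f-f\|_n^2\le C\min_P\left(\|f-f_P\|_n^2+\frac{\sigma^2|P|\log n}{n}\right), \tag{3}$$
where $f_P$ is the best fit to $f$ on $P$ (see also [3]). Start with squares of side comparable to $N^{-1/2}$, and recursively split those meeting $\Gamma$ down to single sensors. By (F1), this partition has $O(N)$ squares and squared error $O(1/N)$. The MSE is therefore at most $D/2$ on $\mathcal F$ when $A$ is large. Forwarding all the data to compute this estimate costs $\widetilde O(n^{3/2})$. Any cheaper protocol with the same guarantee may be substituted.

Castro, Willett, and Nowak [4] showed that adaptive sampling does not improve minimax rates on Hölder classes, but does improve them for piecewise constant functions with cusp-free boundaries. Simchowitz et al. [5] studied the number of samples needed for an individual convex function under a guarantee for all convex functions. A similar tension between adaptation and a uniform guarantee arises for confidence sets [6]. These works count samples and do not charge for distance. Anandkumar et al. [7] charge for distance, but require inference as good as that obtained from all the data.

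Using silence to save energy is an established idea, as in censoring [8]. The closest precedent for our local tests is the constraint chaining method of Silberstein, Braynard, and Yang [9], in which neighboring sensors report only when the difference between their readings changes. We know of no earlier determination of (2) for constant, planar, or quadratic fields.

Several tools below are borrowed. Mixing many cheap tests with a few precise ones is Levin's work investment strategy, as used in property testing [10]. We bound the information in messages through conditional means of the score, following Barnes, Han, and Özgür [11]. Our gluing of executions is related to crossing sequence arguments [12].

## 4 Screening

A *screen* proposes an estimate $\widehat g$ from a reference set, and then either accepts it or raises an alarm. We use the four screens in Table 1. Dyadic lengths $\ell$ are measured in hops and rounded to powers of two.

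| Screen | Reference set | $\beta$ | Needle order $q$ | Smallest needle scale $\ell_0$ |
|---|---|---|---|---|
| zero | $\{0\}$ | $7/12$ | no needles | |
| constant | $\mathcal P_0$ | $5/9$ | $1$ | $N^{7/9}$ |
| planar | $\mathcal P_1$ | $23/40$ | $2$ | $N^{4/5}$ |
| smooth | $\mathcal B$ | $7/12$ | no needles | |

Table 1: Parameters of the screens.

For a large constant $C_0$ depending on $\sigma$, set
$$a_\ell=\frac{C_0\sqrt{\log n}}{\ell},\qquad t_\ell=C_0\sqrt{\frac{\log n}{\ell}},\qquad \gamma=N^{-1/2}\log^{1/3}n.$$

**Preview:** Divide the unit square into $K^2$ equal cells, with $K=1$ except in the smooth screen. In each cell take a $6\times6$ equally spaced array of points. Estimate the field at each point by averaging over a dyadic square of side about $N^{1/2}\log^{1/4}n$ hops that contains it. The fusion center interpolates these values in each cell by a polynomial of degree five in each variable, obtaining $\widetilde g$. It then chooses $\widehat g$ in the reference set with $\|\widehat g-\widetilde g\|_\infty\le\gamma$, and raises an alarm if there is none. The zero screen skips this stage and uses $\widehat g=\widetilde g=0$.

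**Patches:** Let $\ell_1\asymp n^{3/4-\beta}/\log n$, and let $\ell_2\asymp\sqrt N$ be the smallest power of two with $a_{\ell_2}\le\sqrt D/12$. A *patch* is a dyadic square of side $\ell\in[\ell_1,\ell_2]$. Each patch is selected independently with probability $N^{-1}\log^2n$. Except in the zero screen, the fusion center backcasts the relevant polynomial piece of $\widetilde g$ to each selected patch. A selected patch raises an alarm if its average of $x-\widetilde g$ exceeds $a_\ell$ in absolute value.

**Needles:** A *needle* $\nu$ of scale $\ell\in[\ell_0,N/4]$ consists of $q+1$ consecutive dyadic intervals $I_0,\dots,I_q$, each containing $\ell$ sensors, in one row or column. Writing $\bar x(I)$ for the average over $I$, its statistic is
$$T_\nu(x)=\sum_{i=0}^q(-1)^{q-i}\binom qi\,\bar x(I_i).$$
Each needle is selected independently with probability $n^{\beta-1}\log^3n$, and a selected needle raises an alarm if $|T_\nu(x)|>t_\ell$. The statistic vanishes on the reference set, so needles need no message from the fusion center.

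**Decision:** Alarms are merged along a tree joining the selected patches and needles to the fusion center. If there is no alarm by a fixed deadline, the fusion center outputs $\widehat g$. Otherwise it starts the fallback. The smooth screen is first retried with $K=1,2,4,\dots$, and the fallback starts only after an alarm with $K\ge N^{1/4}$.

The following theorem shows that these screens are optimal.

**Theorem:** *In the lattice model of Section 2, under the accuracy requirement (1), we have $\mathcal E(\mathcal G)=\widetilde\Theta(n^\eta)$ with the following exponents.*

| Simple fields $\mathcal G$ | Exponent $\eta$ |
|---|---|
| the known field $\{0\}$ | $1/2$ |
| constants $\mathcal P_0$ | $5/9$ |
| planes $\mathcal P_1$ | $23/40$ |
| quadratics $\mathcal P_2$ | $7/12$ |
| Hölder ball $\mathcal H_s$, $s>2$ | $\max\{7/12,\ 1/2+1/(2s)\}$ |

*The first three upper bounds are attained by the corresponding screens. The remaining ones are all attained by the smooth screen, which does not use $s$. The lower bounds hold for the expected number of sensors that ever transmit, even if accuracy is required only for the fields in $\mathcal F$ without a boundary.*

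The upper bounds are proved in Appendices A–C and the lower bounds in Appendices D and E.

The first row is a baseline. Comparing it with the second shows that not knowing a single number, the level of the field, multiplies the energy by $n^{1/18}$. The last row shows that smoothness saves energy up to six derivatives and no further. Every screen costs $\widetilde O(n^{3/4})$ on every field, so placing one in front of backcasting does not change the worst-case energy exponent.

## 5 Hidden Disturbances

This section explains the lower bounds informally. Suppose a disturbed field can be cut into pieces, each of which looks like some simple field. If the sensors along the seams are nearly silent, each piece behaves as though its own simple field extended over the whole square. No piece then raises an alarm. A protocol with energy $E$ uses a fraction at most $E/n$ of the sensors, so it should overlook randomly placed seams of total length much less than $n/E$ hops.

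A group of $L$ sensors cannot resolve a discrepancy smaller than $L^{-1/2}$. Neighboring pieces may therefore differ by that much across a seam $L$ hops wide. The task is to build a disturbance with bounded second derivatives, squared norm about $n^{-1/2}$, and the shortest possible seams. Table 2 lists the solutions.

| Background | Disturbance | Diameter | Seam width (hops) | Seam length (hops) |
|---|---|---|---|---|
| constant | smooth hill, cut into nearly level tiles | $n^{-1/12}$ | $n^{7/18}$ | $n^{4/9}$ |
| planar | pyramid with rounded edges | $n^{-3/40}$ | $n^{2/5}$ | $n^{17/40}$ |
| quadratic | quadratic spline | $n^{-1/12}$ | $1$ | $n^{5/12}$ |

Table 2: Extremal disturbances, omitting logarithms. The energy is $n$ divided by the last column.

## 6 Conclusions

Under the assumptions of Section 2, a network can keep the accuracy of backcasting while spending polynomially less than $n^{3/4}$ on simple fields. For polynomial and very smooth fields, most of the remaining energy goes to ruling out hidden disturbances. The exponents do not depend on whether sensing is charged, since the upper bounds count activations and bits while the lower bounds count only transmitting sensors.

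The exponents below $7/12$ do rely on silence. Appendix F shows that they are unattainable if every transmitting sensor must be joined to the fusion center by other transmitting sensors. We have not determined whether one protocol can attain all rows of the theorem simultaneously. The results are asymptotic, and their constants and logarithms have not been optimized.

## A Preview and Energy

There are $O(n)$ dyadic squares and needles. For large $C_0$, the following event $\Omega$ therefore has probability at least $1-n^{-10}$: the noise average on every dyadic square of side $\ell$ is at most $a_\ell/2$ in absolute value, and the noise in every needle statistic of scale $\ell$ is at most $t_\ell/2$.

**No false alarms.** Suppose that $\Omega$ holds and $f$ is in the simple class of the screen. Each preview value has bias and noise $O(N^{-1/2}\log^{1/4}n)$. Interpolation on a fixed array is a bounded operator that reproduces polynomials of degree five. For $f\in\mathcal H_s$, Taylor's theorem gives
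$$\|\widetilde g-f\|_\infty\le C\left(N^{-1/2}\log^{1/4}n+K^{-\min(s,6)}\right).$$
For $f\in\mathcal P_2$ the last term is absent. Thus $\|\widetilde g-f\|_\infty\le\gamma$ in the polynomial cases, and in the Hölder case once $K\ge N^{1/(2\min(s,6))}$. In particular, $f$ is a valid choice of $\widehat g$. Since $\gamma=o(a_{\ell_2})$, no patch raises an alarm. Since $T_\nu(f)=0$, no needle does. The contribution of $\Omega^c$ to the expected energy is negligible.

**Energy.** Any $k\ge1$ sensors in a square of side $h$ hops can be joined by a tree of $O(h\sqrt k)$ hops [13]. To do so, join each sensor to the nearest of about $\sqrt k$ equally spaced rows, and join these rows by a column.

The preview costs $\widetilde O(NK^2)$. Passing partial sums along a path computes each test statistic at a cost of $O(\log n)$ per sensor. The expected total is $\widetilde O(N)$ for patches and $\widetilde O(n^\beta)$ for needles.

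The number $k$ of selected patches has mean $\widetilde O(N/\ell_1^2)=\widetilde O(n^{2\beta-1})$. Each lies in one preview cell. If cell $j$ contains $k_j$ of them, the backcast costs
$$\widetilde O\Big(NK^2+\sum_j\frac NK\sqrt{k_j}\Big)=\widetilde O\big(NK^2+N\sqrt k\big)$$
by Cauchy–Schwarz. Its mean is $\widetilde O(NK^2+n^\beta)$. The zero screen has neither a preview nor a backcast, and so costs $\widetilde O(N)$ when there is no alarm.

The expected number of selected patches and needles is $\widetilde O(n^{7/40})$ for the planar screen and $\widetilde O(n^{1/6})$ for the others. Merged alarms accordingly cost $\widetilde O(n^{47/80})$ and $\widetilde O(n^{7/12})$. Each attempt of the smooth screen thus costs $\widetilde O(NK^2+n^{7/12})$, whether or not it succeeds. Summing up to the first $K\ge N^{1/(2\min(s,6))}$ completes the energy bounds.

## B Patches

It remains to prove accuracy. Fix $f\in\mathcal F$ and one attempt of a screen, and put $e=f-\widehat g$. Call a patch *bad* if its average of $e$ exceeds $2a_\ell$ in absolute value. Call a needle *bad* if $|T_\nu(e)|>2t_\ell$. On $\Omega$, any selected bad patch or needle raises an alarm.

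The selection is independent of the data. Hence, outside an event of probability $O(n^{-10})$, acceptance implies
$$\#\{\text{bad patches}\}\le\frac{10N}{\log n},\qquad \#\{\text{bad needles}\}\le J:=\frac{10\,n^{1-\beta}}{\log^2n}. \tag{4}$$
We will show that (4) forces $\|e\|_n^2\le D/4$. There are $O(\log n)$ attempts and $|e|\le3$, so the total MSE is then at most $D/4+D/2+O(n^{-9})\le D$.

Write $\varepsilon=\|e\|_n$, and suppose for a contradiction that $\varepsilon^2>D/4$. In particular, $\varepsilon\ge N^{-1/2}$. All estimates below are uniform in $f$ and $\widehat g$.

**Lemma 1:** *We have $|e|\le C\varepsilon N^{1/6}$ everywhere and $|\nabla e|\le C\varepsilon N^{1/3}$ off $\Gamma$.*

*Proof.* Fix $u$ and let $r=\rho\,\varepsilon^{1/3}/2$, so that $1/N\ll r\le\rho$. Within distance $r$ of $u$, the sector $S_u$ contains a dyadic square $Q$ of side at least $cr$. Let $\pi$ be the affine Taylor polynomial of $e|_{S_u}$ at $u$. Then $|e-\pi|\le Cr^2$ on $Q$.

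The root mean square of $e$ over the sensors in $Q$ is at most $C\varepsilon/r\le Cr^2$, so the same bound holds for $\pi$. Since $\pi$ is affine, $|\pi(u)|\le Cr^2$ and $|\nabla\pi|\le Cr$. Finally, $\varepsilon^{2/3}\le\varepsilon N^{1/6}$ and $\varepsilon^{1/3}\le\varepsilon N^{1/3}$. ∎

Call a patch *exceptional* if it is bad or meets $\Gamma$. By (4) and (F1), the number of these is $O(N/\log n+N/\ell_1)=O(N/\log n)$. On any other patch, $|e|\le2a_\ell+C\ell/N\le3a_\ell$.

Put $a=3a_{\ell_1}$. At every sensor,
$$\min(|e|,a)^2\le9a_{\ell_2}^2+36\sum_{\ell_1\le\ell\le\ell_2}a_\ell^2\,\mathbf 1\{|e|>3a_\ell\}.$$
When we average over sensors, each exceptional patch contributes at most $36a_\ell^2\ell^2/n=O(n^{-1}\log n)$. Therefore
$$\|\min(|e|,a)\|_n^2\le D/16+O(1/N)\le D/8. \tag{5}$$
Let $W=\{v:|e(v)|>a\}$ and $\omega=(|W|/n)^{1/2}$. By (5),
$$\omega\le\sqrt D/a\le CN^{1-2\beta}/\log n. \tag{6}$$
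Also $\varepsilon^2\le D/8+\|e\mathbf 1_W\|_n^2$. To reach a contradiction, it suffices to prove
$$\|e\mathbf 1_W\|_n=o(\varepsilon). \tag{7}$$
For the zero and smooth screens, (6) reads $\omega\le CN^{-1/6}/\log n$, and Lemma 1 gives (7).

## C Needles

We now prove (7) for $q=1,2$. Let $G$ be the supremum of the $q$th order partial derivatives of $e$ off $\Gamma$, and put $\tau=\varepsilon\sqrt{N/\ell_0}$. Then
$$G(\ell_0/N)^q+t_{\ell_0}\le C\tau. \tag{8}$$
Indeed, for $q=1$ we have $\tau\asymp\varepsilon N^{1/9}$, and Lemma 1 bounds the first term. For $q=2$ we have $\tau\asymp\varepsilon N^{1/10}$, while the first term is $O(N^{-2/5})$. The bound on $t_{\ell_0}$ follows from $\varepsilon^2>D/4$.

Call a needle *clean* if the segment it spans misses $\Gamma$. For a clean needle of scale $\ell$, define its excess by $\xi(\nu)=(|T_\nu(e)|-2t_\ell)_+$. Let $U_\ell$ be the sum of these excesses at scale $\ell$. Only bad needles contribute. A clean needle of scale $\ell_0$ has $|T_\nu(e)|\le G(\ell_0/N)^q$, so $U_{\ell_0}\le CJ\tau$.

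A clean needle $\nu$ of scale $2\ell$ contains $q+2$ consecutive clean needles $\nu_0,\dots,\nu_{q+1}$ of scale $\ell$. They satisfy the usual two-scale relation
$$T_\nu=\frac12\sum_{i=0}^{q+1}\binom{q+1}{i}T_{\nu_i}.$$
A given needle of scale $\ell$ occurs only with indices $i$ of one parity, so its total weight in these relations is at most $2^{q-1}$. Summing over the clean bad needles of scale $2\ell$ gives $U_{2\ell}\le2^{q-1}U_\ell+2^{q+1}Jt_\ell$. The thresholds decrease geometrically, and hence
$$U_\ell\le CJ\tau\,(\ell/\ell_0)^{q-1}. \tag{9}$$

Let $X_\ell(v)=\ell^{-1}\sum\xi(\nu)$, where the sum is over the clean needles of scale $\ell$ within $C_2\ell$ hops of $v$, for a large constant $C_2$. The next lemma is a discrete form of the cone argument for Sobolev inequalities.

**Lemma 2:** *Every sensor satisfies $|e(v)|\le C\big(\tau+\varepsilon+\sum_\ell X_\ell(v)\big)$.*

*Proof.* Fix a large $C_1$, and consider the scales $\ell\ge\ell_0$ with $3C_1\ell\le\rho N$. Let $y$ move along the axis of $S_v$ from distance $C_1\ell$ to distance $2C_1\ell$ hops from $v$. At each position take the $5\times5$ block of dyadic squares of side $\ell$ centered on the square containing $y$. These blocks lie in $S_v\setminus\{v\}$.

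Doing this for successive scales gives a chain with $O(1)$ blocks per scale. Consecutive blocks both contain some $2\times2$ array of dyadic squares of the larger of their two scales.

Consider the $25$ square averages of $e$ in a block $B$ of scale $\ell$. Each horizontal or vertical $q$th difference of this array is an average of $\ell$ clean needle statistics. It is therefore bounded by $d_\ell=2t_\ell+X_\ell(v)$. The arrays for which all these differences vanish are exactly those given by polynomials of degree less than $q$ in each variable. By equivalence of norms in finite dimensions, there is such a polynomial $\pi_B$ whose square averages are within $Cd_\ell$ of those of $e$.

These polynomials are constant or bilinear, so their square averages equal their values at the centers. For consecutive blocks $B,B'$ of scales $\ell,\ell'$, the difference $\pi_B-\pi_{B'}$ is at most $C(d_\ell+d_{\ell'})$ at the four centers of their common array. That array is within $C\ell$ hops of $v$, so extrapolation gives
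$$|\pi_B(v)-\pi_{B'}(v)|\le C(d_\ell+d_{\ell'}).$$

In the last block each square has at least $cn$ sensors. Its averages of $e$ are thus $O(\varepsilon)$, and $|\pi_B(v)|\le C(d_\ell+\varepsilon)$. In the first block, $e$ is within $CG(\ell_0/N)^q$ of the Taylor polynomial of $e|_{S_v}$ of degree $q-1$ at $v$. The same extrapolation gives $|\pi_B(v)-e(v)|\le C(d_{\ell_0}+G(\ell_0/N)^q)$. Summing along the chain and using (8) proves the lemma. ∎

It follows that
$$\|e\mathbf 1_W\|_n\le C\omega(\tau+\varepsilon)+C\sum_\ell\|X_\ell\mathbf 1_W\|_n.$$
By (6), $\omega\le CN^{-1/9}/\log n$ for $q=1$ and $\omega\le CN^{-3/20}/\log n$ for $q=2$. The first term is $o(\varepsilon)$ in both cases.

For $q=1$, each needle contributes to $X_\ell$ at $O(\ell^2)$ sensors. The triangle inequality and (9) give
$$\|X_\ell\|_n\le\frac{CU_\ell}{N}\le\frac{C\varepsilon N^{8/9+1/9-1}}{\log^2n}=\frac{C\varepsilon}{\log^2n}.$$
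For $q=2$, we use $X_\ell\le U_\ell/\ell$ instead:
$$\|X_\ell\mathbf 1_W\|_n\le\frac{C\omega J\tau}{\ell_0}\le\frac{C\varepsilon N^{-3/20+17/20+1/10-4/5}}{\log^3n}=\frac{C\varepsilon}{\log^3n}.$$
There are $O(\log n)$ scales, so (7) holds. This completes the proof of the upper bounds.

## D Gluing Executions

Fix an arbitrary protocol. In this appendix all sensors may read their measurements for free, and lattice distances are in the maximum norm, in hops. We first show that few transmissions reveal little about a small change in the field.

**Lemma 3:** *Let $L\ge1$ be an integer. Suppose the mean vectors $p,g\in\mathbb R^V$ agree off a set $Z$ and differ by at most $C(L\log n)^{-1/2}$ on $Z$. Let $M$ count the sensors in $Z$ that ever transmit, and put $Y=\min(M,L)$ and $m=\mathbb E_pY+n^{-2}$. Then $\mathbb E_gY\le C'm$, and the laws of the output under $p$ and $g$ have total variation distance at most $C'\sqrt{m/L}$.*

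*Proof.* Go through the rounds in order, and through the sensors in a fixed order within each round. Let the record $\Pi$ contain the seed, each message or silence, and each sensor's measurement at its first transmission. Stop the record as soon as $L$ sensors of $Z$ have transmitted.

Work under the mean $p+\theta(g-p)$, where $0\le\theta\le1$, and let $\mu_v$ be the law of $x_v$. Each step reveals a function of one measurement, and that function is determined by the preceding record. Given $\Pi$, the measurements are therefore independent, with $x_v$ restricted to a set $I_v$. This set is a singleton if $v$ has transmitted. Otherwise it is the set of values consistent with the silence of $v$.

Put $h_v=1-\mu_v(I_v)$, and let $\alpha_v$ be the probability that $v$ transmits in the record. Resample $x_v$ independently. If $v$ was silent and the new value is outside $I_v$, then $v$ transmits in the new record, because the two records agree until it does. Thus $\mathbb E[h_v\mathbf 1\{v\text{ silent}\}]\le\alpha_v$, and $\mathbb Eh_v\le2\alpha_v$.

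Let $\zeta_v=\mathbb E[z_v\mid\Pi]$. Split $z_v$ according to whether $|z_v|\le\kappa$, choosing $\kappa=O(\sqrt{\log n})$ so that the tail has second moment at most $n^{-3}$. The bounded part has mean zero. The conditional law of $x_v$ is at total variation distance $h_v$ from $\mu_v$, so the conditional mean of the bounded part is at most $2\kappa h_v$ in absolute value. Hence
$$\mathbb E\zeta_v^2\le16\kappa^2\alpha_v+2n^{-3}.$$
By conditional independence, $\mathbb E\zeta_u\zeta_v=\mathbb Ez_uz_v=0$ for $u\ne v$.

Put $m(\theta)=\mathbb E_\theta Y+n^{-2}$, and note that $\sum_{v\in Z}\alpha_v=\mathbb E_\theta Y$. For a bounded function $F$ of $\Pi$, differentiating the Gaussian density and applying Cauchy–Schwarz gives
$$\left|\frac{d}{d\theta}\mathbb E_\theta F\right|=\frac1\sigma\left|\mathbb E_\theta\Big[F\sum_{v\in Z}(g_v-p_v)\zeta_v\Big]\right|\le C\sqrt{\frac{m(\theta)\,\mathbb E_\theta F^2}{L}}. \tag{10}$$
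Taking $F=Y$ and using $Y^2\le LY$ gives $|m'(\theta)|\le Cm(\theta)$. Thus $m(\theta)\le C'm$, which proves the first claim.

On $\{Y<L\}$ the record is complete and determines the output. Apply (10) to the indicator of an output event intersected with $\{Y<L\}$, and use $\mathbb P_\theta(Y=L)\le C'm/L$. The total variation distance is $O(\sqrt{m/L}+m/L)$. It is also at most $1$, which gives the second claim. ∎

For a set $R$ of lattice points, let $R^+$ be the set of points within distance $L$ of $R$. The *seam* of $R$ is the set of points within distance $L$ of both $R$ and its complement.

**Lemma 4:** *Let $R_0,R_1,\dots$ partition $V$, with the fusion center attached to $R_0$, and let $Z_j$ contain the seam of $R_j$. Fix the seed and data vectors $x,x^0,x^1,\dots$ with $x^j=x$ on $R_j^+$. Let $M_j$ count the sensors in $Z_j$ that transmit in the run on $x^j$. If $\sum_jM_j<L$, the outputs on $x$ and $x^0$ are equal.*

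*Proof.* Regard the fusion center as part of its corner sensor. We show by induction on $t$ that, for every $j$, the nodes of $R_j$ act identically on $x$ and $x^j$ through round $t$. The case $t=0$ is vacuous.

Assume the claim for $t$, and fix $j$. Suppose a sensor of $R_j^+\setminus R_j$ transmits on $x$ by round $t$. It lies in some $R_i$ with $i\ne j$, and it lies in the seam of $R_i$. By induction it is counted by $M_i$. A sensor of $R_j^+\setminus R_j$ that transmits on $x^j$ is counted by $M_j$.

Fewer than $L$ sensors are counted in all. So for some $k\in\{1,\dots,L\}$, every sensor at distance exactly $k$ from $R_j$ is silent in both runs through round $t$. The nodes at distance less than $k$ from $R_j$ have the same data in both runs and have received nothing from outside this set. They therefore act identically through round $t+1$. Treating the output as one last action completes the proof. ∎

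We now formalize the pieces of Section 5. A *patchwork of degree $d$* consists of a smooth function $\phi$, a partition of $N^{-1}\mathbb Z^2$ into at most $n$ sets $R_j$, sets $Z_j$ containing their seams, and polynomials $\pi_j$ of degree at most $d$, such that:

1. The support of $\phi$, all the $Z_j$, and the $R_j^+$ with $j\ge1$ lie in $[-1/8,1/8]^2$. Also $\pi_0=0$, and $\phi=0$ on $R_0^+$.
2. On $R_j^+$ we have $|\phi-\pi_j|\le C(L\log n)^{-1/2}$, and on $R_j^+\setminus Z_j$ we have $\phi=\pi_j$.
3. On $[-1,1]^2$, the derivatives of order at most two of $\phi$ and of each $\pi_j$ are bounded by $1/2$.
4. $n^{-1}\sum_v\phi(v)^2>8D$.

**Lemma 5:** *Suppose there is a patchwork of degree $d\le2$. If an accurate protocol has at most $E$ transmitting sensors in expectation on every field of $\mathcal P_d$, then*
$$E\ge\frac{c\,nL}{\sum_j|Z_j|}.$$

*Proof.* The set $\mathcal P_d$ is a symmetric convex body of dimension at most six. Choose $p$ uniformly from $\frac12\mathcal P_d$. Independently choose $y$ uniformly from the $n/4$ sensors in $[1/4,3/4]^2$. Put
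$$f=p+\phi(\cdot-y)\in\mathcal B,\qquad p_j=p+\pi_j(\cdot-y)\in\mathcal P_d.$$
Given $y$, the law of $p_j$ has density at most $2^6$ relative to the uniform law on $\mathcal P_d$.

Let $\alpha(v)$ be the probability that $v$ transmits when the field has this uniform law. Then $\sum_v\alpha(v)\le E$. Averaged over $p$ and $y$, the expected number of transmitting sensors in $Z_j+y$ under $p_j$ is at most
$$64\sum_{v\in Z_j}\mathbb E_y\,\alpha(v+y)\le256\,|Z_j|E/n.$$

Let $g_j$ equal $f$ on $R_j^++y$ and $p_j$ elsewhere. Note that $g_0=p$. With a single noise vector $z$, set $x=f+\sigma z$ and $x^j=g_j+\sigma z$. Define $M_j$ as in Lemma 4, for the translated partition restricted to $V$. Applying Lemma 3 given $p$ and $y$, and then averaging, gives
$$\mathbb E\min(M_j,L)\le C\left(|Z_j|E/n+n^{-2}\right).$$
If $\sum_jM_j\ge L$, then $\sum_j\min(M_j,L)\ge L$. Markov's inequality therefore gives
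$$\mathbb P\Big(\sum_jM_j\ge L\Big)\le\frac{CE\sum_j|Z_j|}{nL}+\frac Cn.$$
If the claimed bound fails for a small enough $c$, this probability is at most $1/2$. By Lemma 4, the outputs under $f$ and $p$ then coincide with probability at least $1/2$. When they coincide, their squared errors sum to at least $\|f-p\|_n^2/2>4D$. The two average MSEs thus sum to more than $2D$, contradicting (1). ∎

## E Construction of the Disturbances

Fix a nonzero smooth function $\Phi$ supported in $(-1,1)^2$. In each construction, $c$ is a sufficiently small constant.

**Constants.** Take
$$w=N^{-1/6}\log n,\qquad L=\lfloor N^{7/9}/\log n\rfloor,\qquad\phi(u)=cw^2\Phi(u/w).$$
The squared norm of $\phi$ is of order $w^6\gg D$. Cover $[-2w,2w]^2$ by disjoint $L\times L$ tiles $R_j$, and let $R_0$ be the rest of the lattice. For each tile, let $Z_j=R_j^+$ and let $\pi_j$ be a value of $\phi$ on the tile. Let $Z_0$ be the seam of $R_0$.

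Since $|\nabla\phi|\le Cw$, on $R_j^+$ we have $|\phi-\pi_j|\le CwL/N\le C(L\log n)^{-1/2}$. Since $L/N\ll w$, this is a patchwork of degree zero with $\sum_j|Z_j|=O(w^2n)$. Lemma 5 gives
$$E\ge cL/w^2=\widetilde\Omega(n^{5/9}).$$

The next two cases share a construction. Let $\psi$ be continuous, supported in $[-w,w]^2$, and polynomial on each of $O(1)$ polygons of total perimeter $O(w)$. Add two pieces on which $\psi=0$: the rest of $[-2w,2w]^2$, and the exterior of that square. Assign each lattice point to a piece containing it, with the exterior as $R_0$.

Put $r=L/N$, which will satisfy $r\ll w$, and let $\chi_r$ be a standard even mollifier of radius $r$. Set $\phi=\psi*\chi_r$, and let $\pi_j$ be the polynomial of piece $j$ convolved with $\chi_r$. Let $Z_j$ consist of the lattice points within $L$ hops of the edge of piece $j$.

Then $Z_j$ contains the seam, $\phi=\pi_j$ on $R_j^+\setminus Z_j$, and $\sum_j|Z_j|=O(LwN)$. If the polynomial pieces have gradients at most $\Lambda$ on $[-3w,3w]^2$, then $|\phi-\psi|\le C\Lambda r$ everywhere and $|\phi-\pi_j|\le C\Lambda r$ on $R_j^+$. Once the remaining patchwork conditions are checked, Lemma 5 gives
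$$E\ge cN/w. \tag{11}$$

**Planes.** Take
$$w=N^{-3/20}\log n,\qquad L=\lfloor N^{4/5}/\log n\rfloor,\qquad\psi(u)=cr\,(w-|u|_\infty)_+.$$
The pieces are affine, with $\Lambda=cr$, and $r^2\le(L\log n)^{-1/2}$. The second derivatives of $\phi$ are at most $\|\nabla\psi\|_\infty\|\nabla\chi_r\|_1=O(c)$. Its squared norm is of order $r^2w^4\asymp N^{-1}\log^2n\gg D$. Hence (11) gives $E=\widetilde\Omega(n^{23/40})$.

**Quadratics.** Let $\Psi$ be the Zwart–Powell element, the box spline with directions $(1,0),(0,1),(1,1),(1,-1)$. It is a nonzero $C^1$ function supported on finitely many triangles and quadratic on each [14]. Rescale it to have support in $[-1,1]^2$, and take
$$w=N^{-1/6}\log n,\qquad L=1,\qquad\psi(u)=cw^2\Psi(u/w).$$
The gradient of $\psi$ is Lipschitz with constant $O(c)$. The derivatives of order at most two of $\phi$ and of each $\pi_j$ are $O(c)$ on $[-1,1]^2$. Also $\Lambda r=O(w/N)$, and the squared norm is of order $w^6\gg D$. Hence (11) gives $E=\widetilde\Omega(n^{7/12})$.

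**Hölder balls.** The bound $n^{7/12}$ is inherited from $\mathcal P_2\subset\mathcal H_s$. For the other bound, divide the square into $K^2$ cells with centers $u_j$, where $K=\lfloor(N/\log^2n)^{1/(2s)}\rfloor$. Put $\delta=cK^{-s}\asymp N^{-1/2}\log n$. The fields
$$f_b=\delta\sum_jb_j\,\Phi\big(2K(\cdot-u_j)\big),\qquad b\in\{0,1\}^{K^2},$$
belong to $\mathcal H_s$.

Apply Lemma 3 with $Z$ a single cell and $L=\lfloor1/(\delta^2\log n)\rfloor$. Average over $b$ and $j$, using Jensen's inequality. Flipping $b_j$ changes the law of the output by at most $C\sqrt{E/(K^2L)+n^{-2}}$ in total variation, on average. If this is at most $1/2$, Assouad's argument [15], which adds the two-point bounds over the cells, gives an average MSE of at least $c\delta^2\gg D$. Therefore
$$E\ge cK^2L=\widetilde\Omega(n^{1/2+1/(2s)}).$$

**The known field.** Compare the zero field with the constant $\delta=N^{-1/2}\log n$. By (1), their output laws have total variation distance at least $1/2$. Lemma 3, with $Z=V$ and $L=\lfloor1/(\delta^2\log n)\rfloor$, gives $E\ge cL=\widetilde\Omega(n^{1/2})$.

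This completes the proof of the theorem. ∎

## F Islands and Connected Reporting

**Islands.** Suppose (F2) is dropped from the definition of $\mathcal F$. Let $\phi$ equal $(\log n)^{-1/2}$ on $[-w,w]^2$ and zero elsewhere, with $w=N^{-1/2}\log^2n$. Take $L=1$ and three regions: the island, the rest of $[-2w,2w]^2$, and the exterior. Their seams contain $O(wN)$ points, and the squared norm of $\phi$ is much larger than $D$.

In Lemma 5, the smoothness of $\phi$ was used only to place $f$ in $\mathcal F$, and here $f$ satisfies (F1). So some constant field requires energy at least $cN/w=\widetilde\Omega(n^{3/4})$. For this larger class, the preview cost in [1] is necessary even on constant fields, up to logarithms.

**Connected reporting.** Suppose that in every run the transmitting sensors, together with the corner sensor, form a connected set. Divide the square into cells of side $w\asymp N^{-1/6}\log n$. A connected set of $M$ sensors meets $O(1+M/(wN))$ cells. If the expected energy on the zero field is $E$, then some cell contains a transmitting sensor with probability $O(w^2+Ew/N)$.

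Place a smooth bump of height $cw^2$ in that cell. It belongs to $\mathcal B$ and has squared norm much larger than $D$, so an accurate protocol must distinguish it from zero. Lemma 3 with $L=1$ then forces $E\ge cN/w=\widetilde\Omega(n^{7/12})$.
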